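# How Many Provisional Vectors Does Off-Policy Monte Carlo Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-policy Monte Carlo update is small whenever the prediction is close to the return. The off-policy TD(λ) and Q(λ) of Sutton et al. (2014) avoid bootstrapping at λ = 1 by keeping one provisional weight vector, but under discounting their updates remain noisy even when every prediction is exactly right. We determine how far this can be improved, and at what cost in memory. We consider unbiased offline updates, in the worst case over MDPs with bounded rewards and predictions, constant discount γ, and importance-sampling ratios at most m, where 1 < m < 1/γ². If σ² is the on-policy mean squared error, the best attainable second moment of the update has order σ^{2−β}, where β = log m / log(1/γ). Among algorithms that store linear combinations of feature vectors, attaining this order up to an additive η takes Θ(log(1/η)) vectors. For any smaller positive exponent, deterministic algorithms take Θ(log log(1/η)) vectors. Randomized algorithms can attain σ^{2−β} log^c(e/σ) with finitely many vectors if and only if c > 1, and then one vector suffices.

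## 1. Monte Carlo equivalence under discounting

The Monte Carlo error is the difference G − V between a return and its prediction. It does not depend on any other prediction, and it vanishes when the prediction is right. The first property protects it from poor value estimates elsewhere. The second makes learning less noisy as the predictions improve.

Sutton, Mahmood, Precup and van Hasselt (2014) showed how to keep the first property off-policy with one extra vector of *provisional weights*. They applied importance-sampling weights to whole errors, expecting this to reduce variance, and in undiscounted episodes this also keeps the second property. An infinite discounted return, however, cannot be weighted as a whole. They therefore split it into *flat* partial returns, a device now known as discounting-aware importance sampling (Sutton & Barto 2018, Section 5.8). The errors of flat returns do not vanish when G = V.

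Later work obtained online equivalences with memory independent of the prediction span (van Hasselt et al. 2014, van Hasselt & Sutton 2015). Variance has been reduced by normalizing weights (Mahmood et al. 2014), by cutting traces (Munos et al. 2016), and by control variates (Jiang & Li 2016, Thomas & Brunskill 2016, Kallus & Uehara 2019). Normalizing introduces bias, cutting reintroduces bootstrapping, and control variates built from value estimates rely on the accuracy of those estimates.

We ask how small the noise of an unbiased update can be when only its *own* prediction is known to be good, and how many vectors this takes. The table gives the answer under the assumptions of Section 2. Here σ² is the on-policy mean of (G − V)², and constants may depend on γ, m and the exponents.

| Second moment, up to a constant | Vectors, deterministic | Vectors, randomized |
|---|---|---|
| σ^a with a > 2−β | unattainable | unattainable |
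| σ^{2−β} + η | Θ(log(1/η)) | Θ(log(1/η)) |
| σ^{2−β} log^c(e/σ), 0 ≤ c ≤ 1 | no finite number | no finite number |
| σ^{2−β} log^c(e/σ), c > 1 | no finite number | one |
| σ^a + η with 0 < a < 2−β | Θ(log log(1/η)) | one |

Our first contribution is to show that a simple forward view attains the exponent 2−β, which also governs the minimax rate of estimation. Our second, and main, contribution is a pair of lower bounds on the number of vectors. We know of no earlier bounds relating this number to the noise left by an accurate prediction. Finally, we derive backward views that match both bounds.

## 2. A general forward view

We take λ = 1 and state values until Section 7. Fix γ ∈ (0,1) and m > 1, and assume

$$z=\gamma^2m<1,\qquad\text{so that}\qquad \beta=\frac{\log m}{\log(1/\gamma)}\in(0,2),\quad z=\gamma^{2-\beta}.$$

A *problem* consists of an MDP, target and behavior policies π and b, features $\phi_t=\phi(S_t)\in\mathbb R^d$, and a weight vector θ. We assume that b covers π, with $\rho_t=\pi(A_t|S_t)/b(A_t|S_t)\le m$. Rewards lie in [0, 1−γ], so the return $G_t=\sum_{n\ge0}\gamma^nR_{t+n+1}$ lies in [0,1]. The predictions $V_t=\theta^\top\phi_t$ also lie in [0,1]. As in the equivalences of Sutton et al., θ is held fixed while updates accumulate.

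Let $\mathcal F_t$ be the history through $S_t$, and write

$$W_{k,t}=\rho_k\cdots\rho_{t-1},\qquad \sigma_k^2=\mathbb E_\pi[(G_k-V_k)^2\mid\mathcal F_k].$$

A *rule* assigns to each time k an error $H_k$, for the update $\alpha H_k\phi_k$. The error is a function of the trajectory and possibly of independent coin flips. The rule is *unbiased* and has *noise profile* f if, on every problem and for every k,

$$\mathbb E_b[H_k\mid\mathcal F_k]=\mathbb E_\pi[G_k\mid\mathcal F_k]-V_k,\qquad \mathbb E_b[H_k^2\mid\mathcal F_k]\le f(\sigma_k).$$

A rule may use the other predictions, but its bound must hold however wrong they are.

A *backward view with r vectors* keeps r vectors in $\mathbb R^d$, initially zero. On step t it forms $\Delta\theta_t$ and its new vectors as linear combinations of its old vectors and $\phi_t$. The coefficients may be arbitrary functions of all actions, action probabilities, rewards and predictions seen so far. In a randomized backward view they may also depend on the coins. Unrolling gives

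$$\sum_{j<t}\Delta\theta_j=\alpha\sum_{k<t}\delta_{k,t}\phi_k,$$

and the backward view implements the rule $H_k=\lim_t\delta_{k,t}$, where the limit must exist almost surely.

Our constructions use the doubly robust form (Jiang & Li 2016), with a separate baseline for each starting time. Let $x_{k,t}$ be an $\mathcal F_t$-measurable guess of $G_t$, with $x_{k,k}=V_k$. Define the interim forward view

$$\delta_{k,t}=\sum_{j=k}^{t-1}\gamma^{j-k}W_{k,j+1}\big(R_{j+1}+\gamma x_{k,j+1}-x_{k,j}\big)+\gamma^{t-k}W_{k,t}(V_t-x_{k,t}).\tag{1}$$

With $\delta_t=R_{t+1}+\gamma V_{t+1}-V_t$, subtraction gives

$$\delta_{k,t+1}-\delta_{k,t}=\gamma^{t-k}W_{k,t}\big[\rho_t\delta_t+(\rho_t-1)(V_t-x_{k,t})\big].$$

Summing against $\phi_k$, as in the interim equivalence technique of Sutton et al., yields

$$\Delta\theta_t=\alpha\delta_te_t+\alpha(\rho_t-1)u_t,\qquad e_t=\rho_t(\phi_t+\gamma e_{t-1}),\tag{2}$$

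$$u_t=\gamma V_te_{t-1}-\sum_{k<t}\gamma^{t-k}W_{k,t}\,x_{k,t}\,\phi_k.\tag{3}$$

The choice $x_{k,t}=V_t$ gives $u_t=0$ and conventional off-policy TD(1). The choice $x_{k,t}=0$ for t > k gives a per-decision estimator (Precup et al. 2000). The choice $x_{k,t}=V_k-(R_{k+1}+\dots+R_t)$ gives exactly the provisional vector of Sutton et al.

## 3. Analysis of the forward view

Fix k, condition on $\mathcal F_k$, and abbreviate

$$W_n=W_{k,k+n},\qquad D_n=\gamma^n(G_{k+n}-x_{k,k+n}),\qquad \Delta_n=D_n-D_{n+1}.$$

**Lemma 1.** *Suppose $|D_n|\le c\zeta^n$ for constants c and ζ with $\zeta^2m<1$. Then (1) converges almost surely and in $L^2$ to $H_k=\sum_nW_{n+1}\Delta_n$. This error is unbiased, and*

$$\mathbb E_bH_k^2=\sigma_k^2+\sum_{n\ge0}\mathbb E_\pi\big[(W_{n+1}-W_n)D_n^2\big]\le\sigma_k^2+(m-1)\sum_{n\ge0}m^n\,\mathbb E_\pi D_n^2.\tag{4}$$

*Proof.* We have $\Delta_n=\gamma^n(R_{k+n+1}+\gamma x_{k,k+n+1}-x_{k,k+n})$, which is $\mathcal F_{k+n+1}$-measurable. The last term of (1) is at most $W_n(|D_n|+\gamma^n)$ in absolute value. Since $\mathbb E_bW_n^2\le m^n$, these last terms and the summands both have summable $L^2$ norms. This gives convergence.

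Changing measure gives $\mathbb E_bH_k=\sum_n\mathbb E_\pi\Delta_n=\mathbb E_\pi D_0$, and also

$$\mathbb E_bH_k^2=\sum_{i,j}\mathbb E_\pi\big[W_{\min(i,j)+1}\Delta_i\Delta_j\big].$$

Substitute $W_{\min(i,j)+1}=1+\sum_{n\le\min(i,j)}(W_{n+1}-W_n)$ and sum over i and j first. All sums converge absolutely, and the equality in (4) follows. The inequality uses $W_{n+1}-W_n\le(m-1)m^n$. □

We will use the following estimate. Let 0 < q < 1 with $q^2m<1$, and let $\beta_q=\log m/\log(1/q)$. For σ ∈ (0,1], splitting the sum at the N with $q^{N+1}<\sigma\le q^N$ gives

$$\sum_{n\ge0}m^n\min(\sigma^2,q^{2n})\le\Big(\frac m{m-1}+\frac1{1-q^2m}\Big)\sigma^{2-\beta_q}.\tag{5}$$

**The chain.** Our lower bounds use states 0, 1, …, T, with T as large as needed, and one absorbing state. The process starts at 0. The action *follow* advances along the chain and loops at T. The action *deviate* leads to the absorbing state. The target policy always follows, and the behavior policy follows with probability 1/m. Every reward is (1−γ)/2, so every return is 1/2. Predictions are 1/2 unless stated otherwise.

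With these predictions $\sigma_k=0$. Yet the baseline of Sutton et al. has $D_n=n\gamma^n(1-\gamma)/2$, so (4) gives

$$\mathbb E_bH_k^2=\frac{(m-1)(1-\gamma)^2z(1+z)}{4(1-z)^3}.$$

This tends to $\beta/(2(2-\beta)^3)>0$ as γ → 1 with β fixed. The per-decision rule has second moment $(m-1)z/(4(1-z))$, as does conventional off-policy TD(1) if the predictions after time k are zero.

**The clipped rule.** Let $y_{k,t}$ be the return needed from time t onward to make $V_k$ exactly right:

$$y_{k,k}=V_k,\qquad y_{k,t+1}=(y_{k,t}-R_{t+1})/\gamma,\qquad \gamma^{t-k}(G_t-y_{k,t})=G_k-V_k.\tag{6}$$

The *clipped rule* takes $x_{k,t}$ to be the point of [0,1] nearest to $y_{k,t}$. The recursion (6) is familiar from the study of return distributions (Sobel 1982). For a deterministic target policy, the rule amounts to Cohen's (2014) L\* estimator applied to the positive and negative parts of $G_k-V_k$.

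The next lemma constrains every unbiased rule. Let $M_t$ be the event that the first t actions on the chain are all *follow*. For t ≥ k, let $h_k(t)=\mathbb E_b[H_k1_{M_t}\mid M_k]$.

**Lemma 2.** *On the chain, give state k the prediction $(1-\gamma^\tau)/2$, where τ ≥ 1 is an integer. Whatever the other predictions, an unbiased rule with profile f satisfies*

$$|h_k(t)|\le\sqrt{f(\gamma^\tau/2)\,m^{-(t-k)}}\qquad(t\ge k),\tag{7}$$

$$|h_k(t)-\gamma^\tau/2|\le\sqrt{f(0)\,m^{-(t-k)}}\qquad(k\le t\le k+\tau).\tag{8}$$

*Proof.* We have $\sigma_k=\gamma^\tau/2$ and $\Pr_b(M_t\mid M_k)=m^{-(t-k)}$, so (7) is Cauchy–Schwarz.

Now modify the problem by setting to zero the rewards for leaving chain states numbered k+τ or more. The return from state k under π then equals $V_k$. So in the modified problem $H_k$ has mean zero and second moment at most f(0). For t ≤ k+τ, the two problems produce identical data outside $M_t$. Their values of $h_k(t)$ therefore differ by the difference of the two means, which is $\gamma^\tau/2$. Cauchy–Schwarz in the modified problem gives (8). □

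**Theorem 1.** *The clipped rule is unbiased, its error is a nonnegative multiple of $G_k-V_k$, and it has profile $K\sigma^{2-\beta}$ with $K=1+m+(m-1)/(1-z)$. No unbiased rule has a profile with f(0) = 0 and $f(\sigma)=o(\sigma^{2-\beta})$.*

*Proof.* Since $G_t\in[0,1]$, (6) gives $|D_n|\le\min(|G_k-V_k|,\gamma^n)$. Lemma 1 and (5) give unbiasedness and the profile.

The increments $\Delta_n$ vanish until y leaves [0,1]. If y rises above 1, it stays there, $G_k<V_k$, and every increment is nonpositive. If y falls below 0, it stays there, $G_k>V_k$, and every increment is nonnegative. This proves the sign claim.

Finally, (7) and (8) at t = k+τ give

$$\sqrt{f(\gamma^\tau/2)}+\sqrt{f(0)}\ge z^{\tau/2}/2,\tag{9}$$

and $z^\tau=(\gamma^\tau)^{2-\beta}$. □

The last assertion is closely related to the Cramér–Rao bound of Jiang and Li (2016). The same exponent applies to biased estimators.

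**Theorem 2.** *Suppose N independent behavior trajectories start from a state whose return under π has mean v and variance at most σ² ≤ 1. Let*

$$\epsilon_N=\sigma^{1-\beta/2}N^{-1/2}+N^{-1/\beta}.$$

*There is an estimator, not using σ, whose error is at most $C\epsilon_N$ with probability at least 0.9. Every estimator has error at least $c\epsilon_N$ with probability at least 1/4 on some such problem. The constants c, C > 0 depend only on γ and m.*

*Proof.* Regard the clipped error of trajectory i as a function $H^i(V)$ of the initial prediction. Each increment is a nonnegative multiple of $\mathrm{clip}_{[R,R+\gamma]}(x)-x$, where the current baseline x is continuous and nondecreasing in V. The series converges uniformly because $\sum_n\gamma^nW_{n+1}<\infty$ almost surely. Hence $\sum_iH^i$ is continuous and nonincreasing. It is nonnegative at 0 and nonpositive at 1. Let $\hat v$ be its smallest root.

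If $\hat v\ge v+\epsilon$, then $\sum_iH^i(v+\epsilon)\ge0$, although each term has mean −ε. By Theorem 1 and Chebyshev's inequality, this has probability at most $K(\sigma^{2-\beta}+\epsilon^{2-\beta})/(N\epsilon^2)$. At $\epsilon=C\epsilon_N$ this is at most $K(C^{-2}+C^{-\beta})$. The other tail is symmetric.

For the lower bound, alter the chain so that at state τ a coin of bias p decides whether all later rewards are 1−γ or 0. All other rewards are 0, so $v=p\gamma^\tau$. We make two comparisons.

- Take the least τ with $m^\tau\ge2N$, and compare p = 0 with p = 1. The total variation distance is at most 1/2, and the values differ by order $N^{-1/\beta}$. This suffices when $N\sigma^\beta<1$.
- Otherwise take the least τ with $\gamma^\tau\le\sigma$, and compare $p=\frac12$ with $p=\frac12+\frac14\sqrt{m^{\tau-1}/N}\le\frac34$. The Kullback–Leibler divergence is at most 1/4, so the total variation distance is again at most 1/2. The values differ by order $\sigma^{1-\beta/2}N^{-1/2}$.

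In either comparison, any estimator errs by half the difference with probability at least 1/4 on one of the two problems. □

## 4. Lower bounds for backward views

We now cut the chain at time n and give the n earlier predictions errors of different sizes. A backward view must keep the corresponding features apart, because each error is revealed at a different later time.

**Lemma 3.** *Suppose a backward view with r vectors has square-integrable errors on the chain. Let $c_1,\dots,c_n$ be constants and $\chi_1,\dots,\chi_n$ bounded functions of the trajectory. Then the matrix*

$$P_{ij}=c_j\,\mathbb E_b[H_{n-j}\,\chi_i\mid M_n,\text{coins}]\tag{10}$$

*almost surely has rank at most r+1.*

*Proof.* Given $M_n$ and the coins, each vector stored at time n is a fixed linear combination of $\phi_0,\dots,\phi_{n-1}$. So is the sum of the updates already made. These r+1 lists of coefficients span a subspace of $\mathbb R^n$. It contains $(\delta_{k,t})_{k<n}$ for every t ≥ n, and hence contains $(H_k)_{k<n}$. Up to the order and scaling of the columns, every row of P lies in it. □

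**Theorem 3.** *Let 0 ≤ a < 2−β, K ≥ 1 and ν = (2−a)/β. Suppose a deterministic unbiased backward view with r vectors has a profile with $f(0)\le K\eta$ and $f(\sigma)\le K(\sigma^a+\eta)$ for σ > 0. Then, as η → 0,*

$$r\ge\frac{\log\log(1/\eta)}{\log\nu}-O(1),$$

*where the O(1) depends only on γ, m, a and K.*

*Proof.* Choose a positive integer g with $\sqrt{8K}\sum_{l\ge1}m^{-gl/2}\le1/8$. Define

$$s_1=0,\qquad\tau_j=j+s_j,\qquad s_{j+1}=\lceil\nu\tau_j\rceil+g,\qquad\varepsilon_j=\gamma^{\tau_j}/2.$$

Let n satisfy

$$K\eta\le\varepsilon_n^2/(64n^2).\tag{11}$$

For j = 1, …, n, give state n−j the prediction $1/2-\varepsilon_j$. In (10) take $c_j=m^{-j}/\varepsilon_j$ and $\chi_i=1_{M_{n+s_i}}$. Then $P_{ij}=h_{n-j}(n+s_i)/\varepsilon_j$.

If i ≤ j, then $n+s_i\le(n-j)+\tau_j$, so (8) and (11) give

$$|P_{ij}-1|\le\sqrt{K\eta}/\varepsilon_n\le1/(8n).$$

If i > j, then $s_i\ge\nu\tau_j+g(i-j)$. Also $f(\varepsilon_j)\le2K\varepsilon_j^a$ by (11), and $\varepsilon_j^{a-2}\le4m^{\nu\tau_j}$. So (7) gives

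$$|P_{ij}|\le\sqrt{8K}\,m^{(\nu\tau_j-s_i)/2}\le\sqrt{8K}\,m^{-g(i-j)/2}.$$

Let U have ones on and above the diagonal and zeros below. In the maximum-row-sum norm, $\|P-U\|\le1/4$ and $\|U^{-1}\|\le2$. Thus P is invertible, and Lemma 3 gives r+1 ≥ n.

Since ν > 1 and $\tau_{j+1}\le\nu\tau_j+j+g+2$, we have $\tau_n=O(\nu^n)$. Hence (11) holds for some $n=\log_\nu\log(1/\eta)-O(1)$. □

The case a = 0 shows that *no deterministic unbiased backward view with finitely many vectors has a bounded profile that vanishes at σ = 0.* So the residual noise of Section 3 cannot be removed by any deterministic redesign of the provisional vector.

Randomized backward views obey a weaker constraint, which resembles Kraft's inequality for codes.

**Theorem 4.** *Suppose an unbiased backward view with r vectors, possibly randomized, has profile f. With $\Gamma=(\sqrt m+1)/(\sqrt m-1)$,*

$$\sum_{j\ge1:\ z^{2j}\ge16f(0)}\frac{z^{2j}}{f(\gamma^{2j}/2)}\le16\,\Gamma\,(r+1).\tag{12}$$

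*Proof.* Let 1, …, n be indices occurring in the sum. Put $f_j=f(\gamma^{2j}/2)$, which is positive by (9), and $\Sigma=\sum_{j\le n}z^{2j}/f_j$. Give state n−j the prediction $(1-\gamma^{2j})/2$. In (10) take

$$\chi_i=m^{i/2}1_{M_{n+i}},\qquad c_j=m^{-j/2}z^j/f_j.$$

By (8) with τ = 2j,

$$\mathbb EP_{jj}=\frac{z^j}{f_j}\,m^j\,h_{n-j}(n+j)\ge\frac{z^j}{f_j}\Big(\frac{z^j}2-\sqrt{f(0)}\Big)\ge\frac{z^{2j}}{4f_j}.$$

Given $M_n$, the Gram matrix of the $\chi_i$ has entries $m^{-|i-i'|/2}$, so its operator norm is at most Γ. Also $\mathbb E_b[H_{n-j}^2\mid M_n]\le m^jf_j$. Therefore

$$\mathbb E\sum_iP_{ij}^2\le\Gamma c_j^2m^jf_j=\Gamma z^{2j}/f_j.$$

Every square matrix satisfies $(\operatorname{tr}P)^2\le\operatorname{rank}(P)\,\|P\|_F^2$, by Cauchy–Schwarz on its singular values. With Lemma 3, this gives

$$\Sigma^2/16\le(\mathbb E\operatorname{tr}P)^2\le(r+1)\,\mathbb E\|P\|_F^2\le(r+1)\,\Gamma\,\Sigma.\qquad\square$$

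For $f=K(\sigma^{2-\beta}+\eta)$, the sum in (12) has Θ(log(1/η)) terms, each at least 1/(K+1). Hence r = Ω(log(1/η)). For $f=K\sigma^{2-\beta}\log^c(e/\sigma)$, with f(0) = 0, its terms have order $j^{-c}$. Hence no finite r suffices when c ≤ 1.

Both bounds extend to nonlinear storage. Suppose the errors depend only on the scalar data and the coins, but the features are encoded arbitrarily in B bits, counting the accumulated update. Let θ be the first coordinate vector. Let $\phi_{n-j}=(V_{n-j},c_jX_j)$, with the rows $X_j$ of X independent and uniform in $\{\pm1\}^{d-1}$. Set these d−1 coordinates to zero at all other states. The memory at time n and the coins then determine PX.

In Theorem 3, P is invertible, so B ≥ n(d−1). In Theorem 4, let $\hat X$ be the mean of X given the memory and coins. Pinsker's inequality and the independence of the entries give $\mathbb E\|\hat X\|_F^2\le2B\ln2$. Moreover,

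$$\mathbb E\langle PX,\hat X\rangle=(d-1)\,\mathbb E\operatorname{tr}P,\qquad \mathbb E\|PX\|_F^2=(d-1)\,\mathbb E\|P\|_F^2.$$

Cauchy–Schwarz now gives (12) with $2B\ln2/(d-1)$ in place of r+1.

## 5. Derivation of a deterministic backward view

The exponent 2−β is easy to attain up to η. Use the clipped baseline while t−k < N, and zero afterward. Then (3) needs only the trace and the last N feature vectors, and Lemma 1 gives the profile $O(\sigma^{2-\beta}+z^N)$.

To use exponentially fewer vectors, we replace clipping by reduction modulo a constant. As in coding with side information (Zamir et al. 2002), the residue can be computed before the data needed to interpret it arrive. This lets many starting times share a vector. Fix 0 < a < 2−β, and let κ = 1−1/ν, with ν as in Theorem 3.

**The schedule.** We group starting times dyadically, in the manner of exponential histograms (Datar et al. 2002). A *block* of level ℓ is an interval $[i2^\ell,(i+1)2^\ell)$, for ℓ = 0, …, L−1. Define

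$$t_\ell(k)=2^\ell\big(\lfloor k/2^\ell\rfloor+2\big)-1,\qquad\text{so that}\qquad 2^\ell\le t_\ell(k)-k<2^{\ell+1}.$$

The level-ℓ block containing k supplies $x_{k,t}$ for $t_\ell(k)\le t<t_{\ell+1}(k)$. This interval is the same for all k in the block and has length at most $2^{\ell+1}$. Note that $t_0(k)=k+1$. For $t\ge t_L(k)$ we set $x_{k,t}=0$.

Within a block's interval, place *anchors* every $\lceil\kappa2^\ell\rceil$ steps, beginning at $t_\ell$. There are at most ⌈2/κ⌉ of them. If s is the latest anchor not after t, then $t-s<\kappa2^\ell\le\kappa(t-k)$, so

$$s-k\ge(1-\kappa)(t-k).\tag{13}$$

**The baseline.** Let the block begin at $k_0$, and let $Z_t=\sum_{j=k_0}^{t-1}\gamma^{j-k_0}R_{j+1}$. For k in the block and an anchor s, (6) gives

$$y_{k,s}=\xi_{k,s}-\mu_s,\qquad \xi_{k,s}=\frac{Z_k+\gamma^{k-k_0}V_k}{\gamma^{s-k_0}},\qquad \mu_s=\frac{Z_s}{\gamma^{s-k_0}}.$$

Here $\xi_{k,s}$ is known at time k, and $\mu_s$ does not depend on k.

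Let $w_0(\xi)=\xi\bmod8$ and $w_1(\xi)=(\xi+4)\bmod8$. The interval $[\mu_s-1,\mu_s+2]$ contains at most one multiple of 4, so one of these two functions has no jump in it. At time s choose such a $w_i$, and set

$$x_{k,s}=w_i(\xi_{k,s})-w_i(\mu_s).\tag{14}$$

Between anchors, let $x_{k,t+1}=(x_{k,t}-R_{t+1})/\gamma$. This keeps $D_{t-k}$ constant.

There are two cases at an anchor.

- If $y_{k,s}\in[-1,2]$, then $x_{k,s}=y_{k,s}$. So $D_{s-k}=G_k-V_k$, and its absolute value is at most $2\gamma^{s-k}$.
- Otherwise $|G_k-V_k|>\gamma^{s-k}$ by (6), while $|x_{k,s}|<8$ gives $|D_{s-k}|\le9\gamma^{s-k}$.

With (13) and $q=\gamma^{1-\kappa}$, we obtain

$$|D_n|\le9\min(|G_k-V_k|,\,q^n)\qquad\text{whenever }k+n<t_L(k).$$

For the remaining n we have $n\ge2^L$ and $|D_n|\le\gamma^n$. Since $\beta_q=2-a<2$, Lemma 1 and (5) apply, giving

$$\mathbb E_b[H_k^2\mid\mathcal F_k]\le\sigma_k^2+81\Big(m+\frac{m-1}{1-q^2m}\Big)\sigma_k^a+\frac{m-1}{1-z}\,z^{2^L}.\tag{15}$$

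**The vectors.** A block I keeps the sums

$$v_t=\sum_{k\in I,\ k<t}\gamma^{t-k}W_{k,t}\,\omega_k\,\phi_k,\qquad v_{t+1}=\gamma\rho_t\big(v_t+1[t\in I]\,\omega_t\phi_t\big).$$

It keeps one for $\omega_k=1$, and two for each anchor s, with $\omega_k=w_0(\xi_{k,s})$ and $\omega_k=w_1(\xi_{k,s})$. While the block supplies baselines, $x_{k,t}$ equals $\gamma^{s-t}w_i(\xi_{k,s})$ plus a term independent of k. Its contribution to (3) is therefore a linear combination of two of its vectors.

A level-ℓ block is discarded fewer than $4\cdot2^\ell$ steps after it begins, so at most four per level exist at once. Including the trace,

$$r\le1+4L\big(2\lceil2/\kappa\rceil+1\big)\le1+28L/\kappa.$$

**Theorem 5.** *Let 0 < η < z. For 0 < a < 2−β, the deterministic backward view defined by (2), (3) and (14), with L chosen as below, is unbiased and has profile $O(\sigma^a+\eta)$. It uses*

$$r\le1+\frac{28\nu}{\nu-1}\,L\quad\text{vectors},\qquad L=\Big\lceil\log_2\frac{\log(1/\eta)}{\log(1/z)}\Big\rceil,$$

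*and O(rd) arithmetic operations per step. For a = 2−β, O(log(1/η)) vectors suffice. The constants in the profiles do not depend on η.*

*Proof.* This choice of L gives $z^{2^L}\le\eta$ in (15), and the rest follows from the derivation above. For a = 2−β, use the first construction of this section with the least N such that $z^N\le\eta$. □

When ν ≤ 2, the coefficients of log log(1/η) in Theorems 3 and 5 agree within an absolute constant.

## 6. Derivation of a randomized backward view

Let $1\le\psi_0\le\psi_1\le\cdots$, with $\psi_{n+1}\le c_0\psi_n$ for some $c_0<1/z$. Assume $\Psi=\sum_n1/\psi_n$ is finite, and let $p_n=1/(\Psi\psi_n)$. Write $\psi(\sigma)=\psi_n$ for $\gamma^{n+1}<\sigma\le\gamma^n$.

We apply randomized truncation (see Rhee & Glynn 2015) to the clipped rule, arranged so that only one feature vector is held at a time. The first pick occurs at time j with probability $p_j$. A picked vector is held for an independent duration Λ ≥ 1, with $\Pr(\Lambda>n)=p_n/p_0$, and then the current feature vector is picked.

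Each time k is picked with probability $p_0$. Indeed, by induction this probability is $p_k+p_0\Pr(\Lambda\le k)=p_0$. So if $J_n$ indicates that $\phi_k$ is held on step k+n, then $\mathbb EJ_n=p_n$ and $J_iJ_j=J_{\max(i,j)}$.

While holding $\phi_k$ on step k+n, the algorithm makes the update $\alpha W_{n+1}\Delta_n\phi_k/p_n$, using the increments of the clipped rule. Its error is

$$\tilde H_k=\sum_n\frac{J_n}{p_n}W_{n+1}\Delta_n.$$

The increments have a common sign, and averaging over the coins gives the clipped error $H_k$. The common sign also gives $|\Delta_i|\le\sum_{j\ge i}|\Delta_j|=|D_i|$. Hence

$$\mathbb E_b\tilde H_k^2=\sum_{i,j}\frac{\mathbb E_\pi[W_{\min(i,j)+1}\Delta_i\Delta_j]}{p_{\min(i,j)}}\le2m\Psi\sum_n\psi_nm^n\min(\sigma_k^2,\gamma^{2n}).$$

Splitting as in (5), the last sum is at most

$$\Big(\frac m{m-1}+\frac{c_0}{1-c_0z}\Big)\psi(\sigma_k)\,\sigma_k^{2-\beta}.$$

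**Theorem 6.** *For every r ≥ 1, the average of r independent copies of this algorithm is an unbiased backward view with r vectors. It has a profile with f(0) = 0 and*

$$f(\sigma)\le C\,\big(1+\Psi\,\psi(\sigma)/r\big)\,\sigma^{2-\beta},$$

*where C depends only on γ, m and $c_0$.*

*Proof.* Given the trajectory, the copies are independent with mean $H_k$. The second moment of their average is thus at most $\mathbb E_bH_k^2+\mathbb E_b\tilde H_k^2/r$. Apply Theorem 1 and the derivation above. □

Thus ⌈Ψ⌉ vectors attain the profile $O(\psi(\sigma)\sigma^{2-\beta})$. Conversely, for any sequence satisfying the growth conditions, (12) shows that this profile requires $r+1=\Omega(\sum_{j\ge1}1/\psi_{2j})$. The number of vectors needed is therefore Θ(1+Ψ).

Taking $\psi_n=(n+n_0)^c$, with c > 1 and $n_0$ large, gives $O(\sigma^{2-\beta}\log^c(e/\sigma))$ with one vector. This is also $O(\sigma^a)$ for every a < 2−β, which completes the table.

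## 7. General λ and action values

For constant λ ∈ (0,1], the λ-return is a discounted sum with discount γλ and rewards $R_{t+1}+\gamma(1-\lambda)V_{t+1}\in[0,1-\gamma\lambda]$. Theorems 1 and 3–6 hold for this return with γλ in place of γ, provided $(\gamma\lambda)^2m<1$. The constructions carry over by substitution.

For the lower bounds, the modified problem of Lemma 2 also sets to zero the predictions at chain states beyond k+τ. The predictions before the cut are chosen from last to first, each equal to its λ-return under π in its own modified problem. They lie in [0, 1/2], and their errors in the original problem are $(\gamma\lambda)^\tau/2$, as the proofs require.

For action values at λ = 1, let $V_t=\theta^\top\phi(S_t,A_t)$, include $A_t$ in $\mathcal F_t$ and in $M_t$, and replace $\rho_t$ by $\rho_{t+1}$. Then $W_{k,t}$ is still the likelihood ratio of $\mathcal F_t$ given $\mathcal F_k$, and the proofs are unchanged.

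## 8. Conclusion and future work

One provisional vector removes bootstrapping, but under discounting it leaves noise in the updates of correct predictions. Among deterministic unbiased backward views with bounded second moments, no fixed number of vectors removes this noise, although it can be made to fall doubly exponentially in their number. Randomization removes it with one vector, at a cost only slightly more than logarithmic over the optimal order $\sigma^{2-\beta}$.

These results concern offline updates and the second moment of each individual error. The lower bounds use chains whose length grows with the required accuracy, so they do not apply to a fixed small state space. The effects of online updating and of correlations between errors remain open, as does the exact coefficient of log log(1/η).
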